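# How Smooth Is Bayesian Adaptation? Sharp Stability Bounds for Generalized Implicit Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Bayesian meta-learning (iBaML) learns a Gaussian prior by differentiating a variational posterior. Its guarantees, like those of general bi-level optimization, assume a Lipschitz constant for the task-level Hessian. This work determines how much regularity variational inference supplies by itself. For convex training losses in dimension $d$, with condition number $\kappa$ relative to the prior, the worst-case smoothness of the meta-loss is found up to absolute constants. It is $\sqrt{\kappa\log\kappa}$ for mean-field Gaussians in every dimension $d\ge2$. For full-covariance Gaussians it is $d^{1/4}\log^{3/4}\kappa$ when $\log\kappa\le d\le\kappa$, and all other regimes are determined as well. The same technique shows that iBaML can amplify the task-level optimization error by a factor of order $\kappa$. Changing one diagonal block of its formula, at no extra cost, reduces the worst-case factor to order $\log\kappa$.

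## 1 Introduction

Meta-learning uses many small tasks to learn a prior from which a new task can be solved quickly. Optimization-based methods do so by differentiating the task-level solution with respect to the prior (Finn et al. 2017). Implicit MAML (iMAML) obtains this derivative from the optimality condition of a point estimate (Rajeswaran et al. 2019). The iBaML method of Zhang et al. (2023) does the same for a mean-field Gaussian posterior, and also learns the prior variances.

A derivative is useful only if it changes little when the prior moves, or when the task is solved inexactly. A point estimate offers no such guarantee: even for a smooth convex loss, the iMAML meta-gradient can jump. A variational posterior averages the loss, which removes the jump. However, the width of this average is chosen by the task-level problem, and it shrinks as the loss becomes sharper. *How much smoothness does a variational posterior guarantee?*

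General bi-level theory does not settle this question. It bounds both the smoothness of the outer objective and the gradient error through the Lipschitz constant of the inner Hessian (Ghadimi and Wang 2018; Ehrhardt and Roberts 2023). Ye et al. (2024) showed that formulas which agree at the inner optimum can have very different errors nearby. Zhang et al. (2023) observed that their implicit gradient is sensitive to task-level error, and conjectured that the matrix inversion is responsible.

For variational inference (VI), first-order sensitivity is well understood. Giordano et al. (2018) developed its linear-response theory, and Sheng et al. (2025) proved dimension-free Lipschitz continuity and differentiability of the mean-field optimizer. The closest work is that of Lai and Chen (2026), which extends a one-dimensional result of Chen et al. (2023). For a fixed target, they bound the local convergence time of natural-gradient VI by a quantity of order $\log\kappa+\sqrt{d\log\kappa}$, and prove sharpness in several regimes. Their analysis concerns the variational Hessian at the optimum. Our question concerns the variation of that Hessian, which is one derivative higher.

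We obtain three results for convex training losses.

i) The worst-case smoothness of the iBaML meta-loss is $\Theta(\sqrt{\kappa\log\kappa})$ for every $d\ge2$. Bounds based on a Lipschitz Hessian give $\kappa^{3/2}$ at best.

ii) The worst-case smoothness is also determined for full covariances, jointly in $d$ and $\kappa$. It follows a fourth-root law in $d$, and it reaches the mean-field value once $d\ge\kappa^2$.

iii) The matrix inversion in iBaML amplifies the task-level error only logarithmically. The other factor in its formula can amplify it linearly in $\kappa$, and a simple substitution removes this effect.

## 2 Preliminaries and problem statement

This section fixes the setup and the quantities to be bounded. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\odot$ for the entrywise product. Throughout, $z\sim\mathcal N(0,I)$, and $g$ is a standard normal scalar with density $\varphi$.

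### 2.1 Meta-learning setups

Upper bounds can be averaged over tasks, so we consider a single task. It has parameter $x\in\mathbb R^d$, training negative log-likelihood (nll) $\ell$, and validation loss $f$. The prior has mean $m$ and log-variances $u$. With $\theta=(m,u)$, the posterior is proportional to $e^{-V_\theta}$, where
$$V_\theta(x)=\ell(x)+\tfrac12\sum_i e^{-u_i}(x_i-m_i)^2 .$$
After shifting and rescaling the coordinates, the current prior is $\theta=0$. Write $V=V_0$.

Let $q_\theta$ minimize the KL divergence to the posterior over the Gaussians with diagonal covariance (mf), or over all Gaussians (fc). The meta-loss is the usual Jensen relaxation
$$\Phi(\theta)=\mathbb E_{q_\theta}f .$$
Write $q_0=\bar q=\mathcal N(\bar\mu,\bar\Sigma)$ and $\rho=\max_i|\bar\mu_i|$.

**Assumption 1.** The nll is convex and has a $(\kappa-1)$-Lipschitz gradient. Thus $I\preceq\nabla^2V\preceq\kappa I$ almost everywhere.

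**Assumption 2.** The gradient $\nabla f$ is 1-Lipschitz, and $\mathbb E_{\bar q}|\nabla f|^2\le1$.

Any validation loss with a Lipschitz gradient meets Assumption 2 after scaling. No continuity of $\nabla^2\ell$ is assumed. Both assumptions are in force below, and we set $\lambda=\log(3\kappa)$.

### 2.2 Stability issues in implicit differentiation

The first quantity of interest is the worst-case smoothness
$$\Lambda(d,\kappa)=\sup_{\ell,f}\frac{\|\nabla^2\Phi(0)\|}{(1+\rho)^2},$$
denoted by $\Lambda_{\rm mf}$ or $\Lambda_{\rm fc}$ according to the family. The normalization reflects that changing $u_i$ pulls on the posterior in proportion to $\bar\mu_i$.

The second is the error caused by an inexact task-level solution. For a mean-field Gaussian $q_v$ with means and variances $v=(\mu,\nu)$, let $\mathcal L^{\rm tr}(v)=\mathbb E_{q_v}\ell$ and $\mathcal L^{\rm val}(v)=\mathbb E_{q_v}f$. In our coordinates, the matrices of Zhang et al. (2023) are
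$$H(v)=\nabla^2\mathcal L^{\rm tr}(v)+\begin{bmatrix}I&0\\0&\frac12\big(I+2\operatorname{diag}\nabla_\nu\mathcal L^{\rm tr}(v)\big)^2\end{bmatrix},\qquad G(v)=\begin{bmatrix}I&0\\-\operatorname{diag}\nabla_\mu\mathcal L^{\rm tr}(v)&\frac12I\end{bmatrix}.$$
At the optimum $\bar v$, one has $\nabla\Phi(0)=GH^{-1}\nabla\mathcal L^{\rm val}$. The algorithm evaluates this expression at an approximation $\hat v$, and solves the linear system by conjugate gradients (CG). We measure the task-level error on the scale of the posterior:
$$\epsilon^2=\sum_i\frac{(\hat\mu_i-\bar\mu_i)^2}{\bar\nu_i}+\frac12\sum_i\log^2\frac{\hat\nu_i}{\bar\nu_i}.$$
To leading order, this equals $2\,\mathrm{KL}(q_{\hat v}\|\bar q)$.

The standard bounds on both quantities grow with the Lipschitz constant of $\nabla^2\mathcal L^{\rm tr}$. For $\ell(x)=\frac{\kappa-1}2x_+^2$, the derivative $\partial_\mu^3\mathcal L^{\rm tr}$ is already of order $\kappa^{3/2}$ at $\mu=0$ and $\nu\asymp1/\kappa$.

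## 3 Stable implicit Bayesian meta-learning

We first give a relative estimate for the variation of the Hessian, and then state the two theorems that follow from it. Proofs are in the Appendix.

### 3.1 Relative stability of the task-level Hessian

We represent a perturbation of a Gaussian by an affine vector field $\xi:\mathbb R^d\to\mathbb R^d$, and keep this field fixed while the Gaussian moves. Its energy is
$$\mathcal E_q(\xi)=\mathbb E_q[\xi^\top\nabla^2V\,\xi].$$
If $q=\mathcal N(\mu,\Sigma)$ and $x=\mu+\Sigma^{1/2}z$, the score of any Gaussian path through $q$ has the form
$$S_{a,B}=a^\top z+z^\top Bz-\operatorname{tr}B,\qquad B=B^\top.$$

**Lemma 1.** For every nondegenerate Gaussian $q$ and all affine fields $\xi,\zeta$,
$$\big|\mathbb E_q[S_{a,B}\,\xi^\top\nabla^2V\zeta]\big|\lesssim\Big(\sqrt\lambda\,(|a|+\|B\|_F)+\lambda\|B\|\Big)\sqrt{\mathcal E_q(\xi)\,\mathcal E_q(\zeta)} .$$

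Each energy therefore changes in proportion to its own size. Such an estimate survives matrix inversion without losing a condition number.

The factor $G$ has no such protection. Its lower-left block uses the identity $-\nabla_\mu\mathcal L^{\rm tr}=\mu$, which need not hold away from $\bar v$. We undo this substitution and define
$$\tilde G(v)=\begin{bmatrix}I&0\\ \operatorname{diag}\mu&\frac12I\end{bmatrix}.$$

**Remark 1.** For a general prior $\mathcal N(m,D)$, the new block is $\operatorname{diag}(\mu-m)D^{-2}$. Up to sign, $\tilde G$ is the mixed derivative of the task-level objective, which is the standard choice in bi-level optimization. What is new here is the bound it satisfies.

### 3.2 Theoretical analysis

Define
$$\gamma=\min\Big\{\kappa,\ \lambda+\sqrt{d\log(e+\kappa/\sqrt d)}\Big\}.$$

**Theorem 1 (Smoothness of the meta-loss).** There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$,
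$$\Lambda_{\rm mf}(d,\kappa)\asymp\sqrt{\kappa\lambda}\quad(d\ge2),\qquad\qquad \Lambda_{\rm fc}(d,\kappa)\asymp\sqrt{\gamma\lambda}\quad(d\ge1).$$
The upper bounds hold for all $\kappa\ge1$. The lower bounds hold with $f$ linear, $\rho=0$, and only the prior mean varying.

The two families coincide when $d=1$, so every dimension is covered. The table places the theorem between point estimation and exact inference.

| Task-level inference | Worst-case smoothness |
|---|---|
| Point estimate (iMAML) | $\infty$ |
| Mean-field Gaussian, $d\ge2$ | $\Theta(\sqrt{\kappa\log\kappa})$ |
| Full Gaussian, $d\ge\kappa^2$ | $\Theta(\sqrt{\kappa\log\kappa})$ |
| Full Gaussian, $\log\kappa\le d\le\kappa$ | $\Theta(d^{1/4}\log^{3/4}\kappa)$ |
| Full Gaussian, $d\le\log\kappa$ | $\Theta(\log\kappa)$ |
| Exact posterior | $O(1)$ |

The first and last rows are elementary, and are checked in Appendix A.6.

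**Remark 2.** Suppose that the prior variances are fixed and $|\nabla f|\le1$. Translating $V_\theta$ and $f$ then removes $\rho$, so $\Phi$ is globally $\Lambda$-smooth in $m$. Exact meta-gradient descent with step $1/\Lambda$ reaches gradient norm $\eta$ in $O(\Lambda\Delta/\eta^2)$ iterations, where $\Delta$ is the initial optimality gap.

We next turn to inexact task-level solutions in the mean-field case.

**Theorem 2 (Meta-gradient error).** There is an absolute $c>0$ such that $H(\hat v)\succ0$ whenever $\lambda\epsilon\le c$. In that case, let $\hat y$ be any approximation of $H(\hat v)^{-1}\nabla\mathcal L^{\rm val}(\hat v)$, and let $\delta$ be its error in the $H(\hat v)$-norm. Then
$$|\tilde G(\hat v)\hat y-\nabla\Phi(0)|\lesssim(1+\rho)(\lambda\epsilon+\delta).$$
With $\delta=0$, the original formula satisfies
$$|G(\hat v)\hat y-\nabla\Phi(0)|\lesssim(1+\rho)\kappa\epsilon .$$
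For $\kappa\ge3$, neither of the dimension-free factors $\lambda$ and $\kappa$ can be improved for its estimator.

The $H$-norm of the error is the quantity that CG minimizes, and positive definiteness justifies using CG.

**Remark 3.** The gain does not come merely from the choice of norm. If the means and standard deviations have Euclidean error $\epsilon'\le\frac12\kappa^{-1/2}$, then $\epsilon\lesssim\sqrt\kappa\,\epsilon'$. The modified estimator thus amplifies Euclidean errors by $O(\sqrt\kappa\log\kappa)$, compared with the $\kappa^{3/2}$ of Section 2.2.

## 4 Closed-form tests

Two exactly solvable tasks prove the sharpness claims of Theorem 2. Both have $\rho=\delta=0$.

### 4.1 One-shot linear regression

Take $d=n+1$ with $n\ge\kappa$, and let $w_\pm=(1,\pm\mathbf 1_n/\sqrt n)/\sqrt2$. Set
$$\ell(x)=\tfrac{\kappa-1}2(w_+^\top x)^2,\qquad f(x)=w_-^\top x .$$
Then $\bar\mu=0$ and $\bar\nu_2=\dots=\bar\nu_d\ge2/3$. Choose $\hat\nu=\bar\nu$ and $\hat\mu=\epsilon\sqrt{\bar\nu_2}\,(0,\mathbf 1_n/\sqrt n)$.

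The matrix $H$ is block diagonal and independent of $v$, and $\hat y=(w_-,0)$. The true gradient in $u$ is zero. The $u_1$-entry of $G(\hat v)\hat y$ has magnitude
$$(\kappa-1)\epsilon\sqrt{\bar\nu_2/8}\ \ge\ (\kappa-1)\epsilon/4 .$$
The entire error of $\tilde G(\hat v)\hat y$ is $|\hat\mu\odot w_-|\le\epsilon$. Since $H$ is constant, the inversion plays no part in the amplification.

### 4.2 Regression with a tolerance band

Take $d=1$ and $f(x)=x$. Define $R$ by $2(\kappa-1)\Pr(g>R)=1$, so that $R^2\asymp\lambda$, and set
$$\ell(x)=\tfrac{\kappa-1}2\big(|x|-R/\sqrt2\big)_+^2 .$$
Then $\bar q=\mathcal N(0,\frac12)$. Choose $\hat\mu=0$ and $\hat\nu=\frac12e^{\sqrt2\epsilon}$.

By symmetry, $H$ is diagonal at both points. Hence $\partial_m\Phi=\frac12$, while both estimators return $1/(1+A)$ with
$$A=\frac{\Pr(g>Re^{-\epsilon/\sqrt2})}{\Pr(g>R)}\ge1+R^2\big(1-e^{-\epsilon/\sqrt2}\big).$$
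Here we used $\varphi(R)\ge R\Pr(g>R)$. The error is therefore $\gtrsim\lambda\epsilon$ whenever $\lambda\epsilon\le1$.

## 5 Conclusions

Gaussian VI smooths the meta-learning problem by an amount that can be determined up to constants. For $d\ge2$, the mean-field family leaves a square root of the condition number. Full covariances replace it, up to logarithms, by the smaller of that root and $d^{1/4}$. The relative estimate behind these results also locates the error amplification in iBaML and shows how to make it logarithmic. The analysis assumes a convex nll and exact Gaussian expectations. It does not cover nonconvex networks or Monte Carlo error.

## Appendix

### A.1 Proof of Lemma 1

We use a standard change-of-measure estimate.

**Lemma 2.** Let $W\ge0$ be a function of $z$ with $0<\mathbb EW<\infty$ and $\mathbb EW^2\le e^{2L}(\mathbb EW)^2$, where $L\ge1$. Then
$$|\mathbb E[WS_{a,B}]|\lesssim\Big(\sqrt L\,(|a|+\|B\|_F)+L\|B\|\Big)\mathbb EW .$$

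*Proof.* For $t>0$, the Jensen and Cauchy–Schwarz inequalities give
$$\frac{\mathbb E[WS]}{\mathbb EW}\le\frac2t\log\frac{\mathbb E[We^{tS/2}]}{\mathbb EW}\le\frac{2L+\log\mathbb Ee^{tS}}t .$$
For $S=\pm S_{a,0}$, we have $\log\mathbb Ee^{tS}=t^2|a|^2/2$. Take $t=2\sqrt L/|a|$.

For $S=\pm S_{0,B}$, we have $\log\mathbb Ee^{tS}\le2t^2\|B\|_F^2$ whenever $t\|B\|\le1/4$. Take $1/t=\max\{\|B\|_F/\sqrt L,\,4\|B\|\}$, and add the two bounds. ∎

Now let $W=\xi^\top\nabla^2V\xi$, so that $|\xi|^2\le W\le\kappa|\xi|^2$. Every Gaussian vector $Y$, centered or not, satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. Thus Lemma 2 applies with $L=\lambda$, which proves Lemma 1 for $\zeta=\xi$. The general case follows by polarization. ∎

### A.2 The Hessian at the optimum

In A.2–A.4 we drop the bars. The optimum is $q=\mathcal N(\mu,\Sigma)$, and $x=\mu+\Sigma^{1/2}z$.

The objective $\mathbb EV_\theta(\mu+Cz)-\log\det C$ is smooth in all parameters, by Gaussian convolution. It is strongly convex in $(\mu,C)$ for $C\succ0$ (Domke 2020). Its minimizer is therefore its only stationary point, and depends smoothly on $\theta$.

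Stationarity means that $\mathbb E\nabla V=0$, and that $\Sigma^{-1}$ equals $\mathbb E\nabla^2V$ (fc) or its diagonal part (mf). In particular, $\kappa^{-1}I\preceq\Sigma\preceq I$.

Let $\Xi$ consist of all affine fields (fc), or those with diagonal Jacobian $\nabla\xi$ (mf). Gaussian integration by parts turns stationarity into
$$\mathbb E[\xi\cdot\nabla V]=\operatorname{tr}\nabla\xi,\qquad\xi\in\Xi.\tag{1}$$
Let $\Xi_q\subseteq\Xi$ consist of the fields $\xi=\Sigma^{1/2}(a_\xi+B_\xi z)$ with $B_\xi$ symmetric. On this space define
$$Q(\xi,\zeta)=\mathbb E[\xi^\top\nabla^2V\zeta]+\operatorname{tr}(\nabla\xi\,\nabla\zeta),\qquad Q(\xi):=Q(\xi,\xi)=\mathcal E_q(\xi)+\|B_\xi\|_F^2 .$$
This is the Gaussian analogue of the form used by Sheng et al. (2025). It satisfies
$$\mathbb E|\xi|^2+\|B_\xi\|_F^2\le Q(\xi).\tag{2}$$

Put $\Gamma=\kappa$ (mf) or $\Gamma=\gamma$ (fc), and note that $\Gamma\gtrsim\lambda$. The next lemma is a version of the spectral bound of Lai and Chen (2026). The smaller logarithm in $\gamma$ is needed for sharpness when $\kappa$ is close to $\sqrt d$.

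**Lemma 3.** Every $\xi\in\Xi_q$ satisfies $|a_\xi|^2\lesssim\Gamma\,Q(\xi)$.

*Proof.* For both families, $|a_\xi|^2\le\kappa|\mathbb E\xi|^2\le\kappa Q(\xi)$.

For fc, let $U(z)=V(\mu+\Sigma^{1/2}z)$. Then $\mathbb E\nabla^2U=I$ and $0\preceq\nabla^2U\preceq\kappa I$. Define
$$W_B(z)=(Bz)^\top\nabla^2U(z)\,Bz,\qquad P(B)=\mathbb EW_B .$$
Since $|a_\xi|^2=\mathbb E[a_\xi^\top\nabla^2Ua_\xi]\le2\mathcal E_q(\xi)+2P(B_\xi)$, it suffices to prove
$$P(B)\lesssim\lambda+\sqrt{dL}\quad\text{for }\|B\|_F\le1,\qquad L=\log(e+\kappa/\sqrt d).$$
Rotate so that $B=\operatorname{diag}b$. Because $\sqrt P$ is a seminorm, we may treat separately the entries with $|b_i|>\lambda^{-1/2}$, the remaining positive entries, and the remaining negative entries.

*Large entries.* Their index set $\mathcal I$ has size at most $\lambda$. Integration by parts gives
$$T_{ij}:=\mathbb E[(z_iz_j-\mathbf 1_{i=j})\,\partial_{ij}U]=\mathbb E[(z_j^2-1)\,\partial_{ii}U],$$
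and $P(B)=|b|^2+b^\top Tb$. Apply Lemma 1 to the constant field $\Sigma^{1/2}e_i$, which has energy 1, and to a diagonal sign matrix supported on $\mathcal I$. This gives $\sum_{j\in\mathcal I}|T_{ij}|\lesssim\lambda$. Since $T$ is symmetric, $P(B)\lesssim\lambda$.

*Small entries.* We may assume $0\preceq B\preceq\lambda^{-1/2}I$ and $P(B)\ge\sqrt d$. Then $\mathbb EW_B^2\le3\kappa^2\le e^{4L}P(B)^2$.

For $0\le t\le L^{-1/2}$, the law of $y_t=e^{-tB}z$ has density
$$\exp\big(-S_{0,B_t}-\operatorname{tr}(B_t-tB)\big),\qquad B_t=\tfrac12(e^{2tB}-I),$$
relative to the law of $z$. Here $\|B_t\|_F\lesssim t$, $\|B_t\|\lesssim t\lambda^{-1/2}$, and $\operatorname{tr}(B_t-tB)\lesssim t^2$. Since $L\lesssim\lambda$, Lemma 2 shows that the $W_B$-weighted mean of the exponent is $O(1)$. Jensen's inequality gives $\mathbb EW_B(y_t)\gtrsim P(B)$.

Let $\psi(t)=\mathbb EU(y_t)$. Integration by parts yields
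$$\psi'(t)=-\operatorname{tr}\big(Be^{-2tB}\,\mathbb E\nabla^2U(y_t)\big)\le0,$$
$$\psi''(t)=\mathbb EW_B(y_t)+\operatorname{tr}\big(B^2e^{-2tB}\,\mathbb E\nabla^2U(y_t)\big)\gtrsim P(B).$$
Integrating over $[0,L^{-1/2}]$ gives $P(B)L^{-1/2}\lesssim-\psi'(0)=\operatorname{tr}B\le\sqrt d$. ∎

### A.3 Proof of Theorem 1: upper bounds

Fix a unit vector $(m,u)$ and follow the path $\theta=t(m,u)$. Dots denote derivatives in $t$, taken at $t=0$ when there is no subscript. We have
$$\nabla\dot V=-(m+u\odot x),\qquad\nabla\ddot V=u\odot u\odot x+2u\odot m .$$
Both have $L^2(q)$-norm $\lesssim1+\rho$, and $\|\nabla^2\dot V\|\le1$.

Write the variational solution $q_t=\mathcal N(\mu_t,\Sigma_t)$ as the law of $\mu_t+C_tz$, where $C_t=\Sigma^{1/2}A_t$ and $A_t=(\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2})^{1/2}$. Its velocity field is
$$\zeta_t(x)=\dot\mu_t+\dot C_tC_t^{-1}(x-\mu_t).$$
Both $\zeta=\zeta_0$ and $\dot\zeta$ lie in $\Xi_q$, because $B_\zeta=\dot A$ and $B_{\dot\zeta}=\ddot A-\dot A^2$ are symmetric. The score of the path at zero is $S=S_{a_\zeta,B_\zeta}$.

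Identity (1) holds for $(q_t,V_t)$ at every $t$. Differentiate it with $\xi$ fixed, and then apply it to the field $(\nabla\xi)\zeta_t\in\Xi$. This gives
$$\mathbb E_{q_t}[\xi^\top\nabla^2V_t\,\zeta_t]+\operatorname{tr}(\nabla\xi\,\nabla\zeta_t)=-\mathbb E_{q_t}[\xi\cdot\nabla\dot V_t].\tag{3}$$
Taking $t=0$ and $\xi=\zeta$, and using (2), we obtain $Q(\zeta)\lesssim(1+\rho)^2$.

From now on, let $\xi\in\Xi_q$ be the adjoint field, defined by
$$Q(\xi,\eta)=\mathbb E[\eta\cdot\nabla f]\quad\text{for all }\eta\in\Xi_q.\tag{4}$$
Then $Q(\xi)\le1$, and
$$\dot\Phi=\mathbb E[\zeta\cdot\nabla f]=\mathbb E[\xi\cdot(m+u\odot x)].\tag{5}$$

Next differentiate (3) at zero. In its first term we differentiate the Gaussian density, so no third derivative of $\ell$ is needed. The result is an expression for $Q(\xi,\dot\zeta)=\mathbb E[\dot\zeta\cdot\nabla f]$. Substituting it into the derivative of $\mathbb E_{q_t}[\zeta_t\cdot\nabla f]$ gives
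$$\begin{aligned}\ddot\Phi={}&-\mathbb E[S\,\xi^\top\nabla^2V\zeta]\\&+\mathbb E\big[\zeta^\top\nabla^2f\,\zeta-2\xi^\top\nabla^2\dot V\zeta-\xi\cdot\nabla\ddot V\big]\\&+\mathbb E\big[((\nabla\zeta)\zeta)\cdot\nabla f-((\nabla\xi)\zeta)\cdot\nabla\dot V\big].\end{aligned}$$

We bound the three lines in absolute value. By Lemmas 1 and 3, the first is $\lesssim(\sqrt{\lambda\Gamma}+\lambda)(1+\rho)^2$. By (2), the second is $\lesssim(1+\rho)^2$.

For $\eta\in\{\xi,\zeta\}$, the field $(\nabla\eta)\zeta=\Sigma^{1/2}B_\eta(a_\zeta+B_\zeta z)$ has $L^2$-norm $\lesssim\sqrt{\Gamma Q(\eta)Q(\zeta)}$. The third line is therefore $\lesssim\sqrt\Gamma(1+\rho)^2$.

Since $\lambda\lesssim\Gamma$, we conclude that $\Lambda\lesssim\sqrt{\Gamma\lambda}$. ∎

### A.4 Proof of Theorem 1: lower bounds

The plan is to find a posterior that is narrow in some direction, yet follows the prior mean in that direction. We then place a steep wall in its way.

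Fix a unit vector $w$ and a potential with $I\preceq\nabla^2V\preceq\kappa I$. Moving the prior mean to $tw$ changes the potential to $V-t\,w\cdot x$, up to a constant. Let $M(t)$ and $s(t)$ be the mean and standard deviation of $f(x)=w\cdot x$ under the variational solution, and put $J=M'$.

Each tilted potential can be translated so that its variational mean is zero. It then defines an admissible task with $\rho=0$. Hence $|J'(t)|\le\Lambda$ for all $t$.

At every $t$, equation (3) reads $Q(\eta,\zeta)=\mathbb E[w\cdot\eta]$. Consequently,
$$J=Q(\zeta)=\max_{\eta\in\Xi_q\setminus\{0\}}\frac{(\mathbb E[w\cdot\eta])^2}{Q(\eta)}\le1.\tag{6}$$
The standard deviation of $w\cdot\zeta$ is $|B_\zeta\Sigma^{1/2}w|\le s$, and its covariance with $w\cdot x$ is $ss'$. Writing $w\cdot x=M+sg$, we get
$$|s'|\le s,\qquad\mathbb E[w\cdot\zeta\mid g]=J+s'g.\tag{7}$$

**Lemma 4.** For every $j\in(0,1]$ there is a constant $C_j$ with the following property. Suppose that $3I\preceq\nabla^2V^\circ\preceq\frac\kappa2I$, and that $V^\circ$ has $J(0)\ge j$ and $s(0)=s_0$. If $N:=\min\{\sqrt\lambda,1/s_0\}\ge C_j$, then $\Lambda\ge N/(C_js_0)$.

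*Proof.* Translate so that the variational solution $q$ for $V^\circ$ is centered. Set
$$\alpha=j^2/4,\qquad k=17/\alpha^2,\qquad R=\alpha N/16,\qquad h=1/\Pr(g>R).$$
Then $Rs_0\le\alpha/16$. For large $C_j$, we also have $R^2\ge k$ and $h\le e^{R^2}\le\kappa/2$. With $y=w\cdot x$, define
$$V=V^\circ+\tfrac h2(y-Rs_0)_+^2-\tfrac12y^2-c_0y,\qquad c_0=h\,\mathbb E_q(y-Rs_0)_+ .$$
The added function has zero mean gradient and zero mean Hessian under $q$. Thus $q$ is still the variational solution. Moreover,
$$2I+h\mathbf 1_{y>Rs_0}\,ww^\top\preceq\nabla^2V\preceq\kappa I .$$

Let $\zeta^\circ$ be the velocity field for $V^\circ$. Since $\mathbb E[g^2\mid g>R]\le R^2+2$, the form $Q$ of the new potential satisfies
$$Q(\zeta^\circ)\le1+\mathbb E[(w\cdot\zeta^\circ)^2\mid g>R]\le3+2s_0^2(R^2+2)\le4 .$$
By (6), the new potential has $J(0)\ge\alpha$.

Put $\tau=8ks_0/(\alpha R)$, which is at most $1/2$. Suppose that $J\ge\alpha/2$ throughout $[0,\tau]$. Then $M(\tau)\ge\alpha\tau/2$, and (7) gives $s_0e^{-\tau}\le s(\tau)\le2s_0$. The standardized distance to the wall is therefore
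$$\frac{Rs_0-M(\tau)}{s(\tau)}\le R(1+2\tau)-\frac{\alpha\tau}{4s_0}\le R-\frac{\alpha\tau}{8s_0}=R-\frac kR .$$
At time $\tau$, on the event $R-k/R<g<R$, the wall is active and $J+s'g\ge\alpha/2-2s_0R\ge\alpha/4$. By (6), (7) and conditional Jensen,
$$1\ge Q(\zeta_\tau)\ge h\,\frac{\alpha^2}{16}\,\frac kR\,\varphi(R)\ge\frac{\alpha^2k}{16}>1,$$
which is a contradiction. Hence $J$ falls by at least $\alpha/2$ within time $\tau$. This gives $\Lambda\ge\alpha/(2\tau)=\alpha^2R/(16ks_0)$. ∎

**Mean field.** Take
$$V^\circ=\tfrac32|x|^2+\tfrac\kappa{16}(x_1-x_2)^2,\qquad w=(e_1+e_2)/\sqrt2 .$$
Then $J(0)=1/3$ and $s_0^{-2}=3+\kappa/8$. For large $\kappa$, Lemma 4 gives $\Lambda_{\rm mf}\gtrsim\sqrt{\kappa\lambda}$.

**Full covariance.** A full covariance adapts to a straight ridge, so we use a curved one. Write $x=(x_1,x')$, and let $r(x)$ be the distance to the cone $\{|x'|\le x_1\}$. For $d=1$, this cone is a half-line. Take
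$$V^\circ=\tfrac32|x|^2+\tfrac b2r(x)^2,\qquad b=\kappa/4,\qquad w=e_1 .$$
For $\kappa\ge12$, this potential meets the curvature bounds of Lemma 4. We show that $J(0)\gtrsim1$ and $K:=s_0^{-2}\gtrsim\gamma$.

*Step 1: stationarity.* By symmetry and uniqueness, $\mu=\mu_1e_1$ and $\Sigma$ is diagonal. Let $\sigma^2=\|\Sigma\|\le1$ and $p=\Pr(r>0)$.

Outside the cone, $r$ equals either $(|x'|-x_1)/\sqrt2$ or, when $x_1\le-|x'|$, the norm $|x|$. In both cases $r/\sqrt2\le-\partial_1(r^2/2)\le r$ and $\partial_{11}(r^2/2)\ge1/2$. Stationarity gives
$$b\,\mathbb Er\asymp\mu_1,\qquad K\ge bp/2.\tag{8}$$
For $n=-e_1$, and for $n=(e_2-e_1)/\sqrt2$ when $d\ge2$, we have $r\ge(n\cdot x)_+$ and $\mathbb E[n\cdot x]\ge-\mu_1$. For at least one of these choices, $n\cdot x$ has standard deviation at least $\sigma/\sqrt2$. Thus $\mathbb Er\ge\sigma/(2\sqrt\pi)-\mu_1$. Together with (8), this yields
$$\sigma\lesssim\mu_1,\qquad p\ge\Pr(g>\sqrt2\mu_1/\sigma).\tag{9}$$

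*Step 2: overshoot.* The Gaussian isoperimetric inequality (Borell 1975) states that if a Borel set has standard Gaussian measure $\Pr(g\le R)$, its $t'$-neighborhood has measure at least $\Pr(g\le R+t')$.

The function $r$ is $\sigma$-Lipschitz in $z$. So if $\Pr(r>t)=\Pr(g>R)$ with $R\ge0$, then
$$\Pr(r>t+\sigma t')\le\Pr(g>R+t')\le e^{-Rt'-t'^2/2}\Pr(r>t).$$
Integrating over $t'\ge0$ gives
$$\mathbb E(r-t)_+\lesssim\frac{\sigma\Pr(r>t)}{1+R}.\tag{10}$$
By Markov's inequality, (10) applies to all $t\ge2\mathbb Er$. Therefore
$$\mathbb Er^2=2\int_0^\infty\mathbb E(r-t)_+\,dt\lesssim(\mathbb Er)^2+\sigma\,\mathbb Er .$$
By (8) and (9), $b\,\mathbb Er^2\lesssim\mu_1^2$.

*Step 3: the response is large.* The potential $V^\circ$ is homogeneous of degree two. Applying (1) to the field $\eta(x)=x$ gives
$$d=2\mathbb EV^\circ=3\mathbb E|x|^2+b\,\mathbb Er^2 .$$
Since $|x|\le\sqrt2|x_1|+3r$, the right side is $\lesssim\mu_1^2$. Hence $\mu_1\gtrsim\sqrt d$.

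The same field has $B_\eta=I$, and homogeneity gives $Q(\eta)=2\mathbb EV^\circ+d=2d$. By (6), $J(0)\ge\mu_1^2/(2d)\gtrsim1$.

*Step 4: the variance is small.* If $K\ge b/20$, then $K\gtrsim\kappa\ge\gamma$. Otherwise (8) gives $p\le2K/b\le1/10$. Thus $p=\Pr(g>R)$ for some $R\ge1$ with $R^2\gtrsim\log(e+\kappa/K)$.

By (8), and by (10) with $t=0$, we have $\mu_1\lesssim b\sigma p/R\lesssim K\sigma/R$. Also $\mu_1/\sigma\gtrsim\sqrt d$ by Step 3, and $\mu_1/\sigma\ge R/\sqrt2$ by (9). It follows that
$$K\gtrsim R^2+R\sqrt d\gtrsim\log(e+\kappa/K)+\sqrt{d\log(e+\kappa/K)} .$$
For $\beta\in\{\frac12,1\}$, the inequality $X\gtrsim\log^\beta(e+Y/X)$ implies $X\gtrsim\log^\beta(e+Y)$. To see this, separate the cases $X\le\sqrt Y$ and $X>\sqrt Y$, using $X\gtrsim1$ in the second. Applying this fact to $(X,Y)=(K,\kappa)$ and to $(K/\sqrt d,\kappa/\sqrt d)$ gives $K\gtrsim\gamma$.

Finally, $\gamma\gtrsim\lambda$, so Lemma 4 applies for $\kappa\ge\kappa_0$ with $N\asymp\sqrt\lambda$. It yields $\Lambda_{\rm fc}\gtrsim\sqrt{\gamma\lambda}$. ∎

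### A.5 Proof of Theorem 2

In the mean-field case, $\Xi_q=\Xi$ for every $q$. For $\eta\in\Xi$ with $\nabla\eta=\operatorname{diag}\beta$, define
$$\eta^v=(\eta(\mu),\,2\nu\odot\beta).$$
This identifies $\Xi$ with $\mathbb R^{2d}$.

If $x\sim q_v$, then $x+t\eta(x)$ has parameters $(\mu+t\eta(\mu),\,\nu\odot(1+t\beta)^2)$. Differentiating $\mathcal L^{\rm tr}$ twice along this path gives
$$\mathbb E_{q_v}[\eta^\top\nabla^2\ell\,\eta]=(\eta^v)^\top\nabla^2\mathcal L^{\rm tr}\,\eta^v+2\sum_i\nu_i\beta_i^2\,\partial_{\nu_i}\mathcal L^{\rm tr}.$$
We also have $2\partial_{\nu_i}\mathcal L^{\rm tr}=\mathbb E_{q_v}\partial_{ii}\ell$. Setting $\omega_i=\nu_i\mathbb E_{q_v}\partial_{ii}V$, we obtain for every $v$
$$\begin{aligned}(\eta^v)^\top H(v)\,\eta^v&=\mathcal E_{q_v}(\eta)+\sum_i(2\omega_i^2-\omega_i)\beta_i^2,\\(\eta^v)^\top\nabla\mathcal L^{\rm val}(v)&=\mathbb E_{q_v}[\eta\cdot\nabla f],\\(m,u)^\top\tilde G(v)\,\eta^v&=\mathbb E_{q_v}[\eta\cdot(m+u\odot x)].\end{aligned}\tag{11}$$
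At $\bar v$, all $\omega_i$ equal 1, so the first form is $Q$. Denote the same form at $\hat v$ by $\hat Q$, and write $\hat q=q_{\hat v}$.

*The quadratic forms.* Join $\bar v$ to $\hat v$ linearly in the means and log-variances. For $\epsilon\le1$, the score along this path has $|a|+\|B\|_F\lesssim\epsilon$. Lemma 1 bounds the derivative of $\log\mathcal E_q(\eta)$ along the path, so
$$\big|\log\big(\mathcal E_{\hat q}(\eta)/\mathcal E_{\bar q}(\eta)\big)\big|\lesssim\lambda\epsilon\qquad(\eta\ne0).$$
Taking $\eta=e_i$ gives $|\log\hat\omega_i|\lesssim\lambda\epsilon$. Hence, for $\lambda\epsilon\le c$,
$$|\hat Q(\eta)-Q(\eta)|\lesssim\lambda\epsilon\,Q(\eta).\tag{12}$$
If $c$ is small enough, then $\hat Q\ge Q/2$, and therefore $H(\hat v)\succ0$.

*The linear forms.* Couple $\hat x\sim\hat q$ and $\bar x\sim\bar q$ through the same $z$. Since $\bar\nu_i\le1$, we have $\|\hat x-\bar x\|_{L^2}\lesssim\epsilon$. By (2), both the $L^2(\bar q)$-norm and the Lipschitz constant of $\eta$ are at most $\sqrt{Q(\eta)}$. Every 1-Lipschitz field $F$ therefore satisfies
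$$\big|\mathbb E_{\hat q}[\eta\cdot F]-\mathbb E_{\bar q}[\eta\cdot F]\big|\lesssim\epsilon\,\big(1+\|F\|_{L^2(\bar q)}\big)\sqrt{Q(\eta)}.\tag{13}$$

*The modified estimator.* Let $\xi$ be the adjoint field (4), and let $\hat\xi$ solve $\hat Q(\hat\xi,\eta)=\mathbb E_{\hat q}[\eta\cdot\nabla f]$ for all $\eta\in\Xi$. Then
$$\hat Q(\hat\xi-\xi,\eta)=(\mathbb E_{\hat q}-\mathbb E_{\bar q})[\eta\cdot\nabla f]+(Q-\hat Q)(\xi,\eta).$$
Taking $\eta=\hat\xi-\xi$ and using (12) and (13) gives $\sqrt{Q(\hat\xi-\xi)}\lesssim\lambda\epsilon$.

Write $\hat y=\chi^{\hat v}$ with $\chi\in\Xi$. By (11), $\hat Q(\chi-\hat\xi)=\delta^2$, so $\sqrt{Q(\chi-\xi)}\lesssim\lambda\epsilon+\delta$. For a unit vector $(m,u)$ and $F=m+u\odot x$, equations (5) and (11) give
$$(m,u)^\top\big(\tilde G(\hat v)\hat y-\nabla\Phi(0)\big)=\mathbb E_{\hat q}[(\chi-\xi)\cdot F]+(\mathbb E_{\hat q}-\mathbb E_{\bar q})[\xi\cdot F].$$
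By (2) and (13), this is $\lesssim(1+\rho)(\lambda\epsilon+\delta)$.

*The original estimator.* When $\delta=0$,
$$\big(G(\hat v)-\tilde G(\hat v)\big)\hat y=\big(0,\ -\mathbb E_{\hat q}[\nabla V]\odot\hat\xi(\hat\mu)\big).$$
Since $\mathbb E_{\bar q}\nabla V=0$, the coupling gives $|\mathbb E_{\hat q}\nabla V|\lesssim\kappa\epsilon$. Also $|\hat\xi(\hat\mu)|^2\le\mathcal E_{\hat q}(\hat\xi)\lesssim1$. This proves the second bound. Sharpness was shown in Section 4. ∎

### A.6 Point estimates and exact posteriors

For the point estimate, take $d=1$, $\ell=\frac12x_+^2$ and $f=x$. Then $\Phi(m)=\min\{m,m/2\}$, whose derivative jumps at zero.

For the exact posterior, define $\rho$ and Assumption 2 using that posterior. Along the path of A.3,
$$\ddot\Phi=\mathbb E\big[(f-\mathbb Ef)(\dot V-\mathbb E\dot V)^2\big]-\operatorname{Cov}(f,\ddot V).$$
Since $\nabla^2V\succeq I$, the posterior satisfies $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$ (Brascamp and Lieb 1976). Applying this to a centered function and to its square gives $\|\psi-\mathbb E\psi\|_{L^4}\lesssim\|\nabla\psi\|_{L^4}$.

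Use the latter bound first for $\psi=x_i$, which gives $\|\nabla\dot V\|_{L^4}\lesssim1+\rho$, and then for $\psi=\dot V$. The Cauchy–Schwarz inequality now yields $|\ddot\Phi|\lesssim(1+\rho)^2$. ∎
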